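# SMOOTHNESS CANNOT REPLACE BOUNDEDNESS IN THE ANCHORED ALGORITHM FOR THE PROXIMAL SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

*The anchored self-adaptive algorithm of Yao, Postolache, Qin and Yao is considered with an unbounded linear operator. For all admissible parameters and every Denjoy–Carleman class with quotients $\mu_k\to\infty$, a consistent split feasibility problem of that class is constructed whose iterates do not converge to a solution, even weakly. For problems with a linear error bound, the anchoring sequences $\{\alpha_n\}$ that guarantee convergence are characterized, assuming $\mu_{2k}=O(\mu_k)$ and $\alpha_{n+1}=O(\alpha_n)$. For Gevrey order $0<\nu<1/2$ and nonincreasing $\alpha_n$, the exact condition is $\alpha_n(n\log n)^{2\nu}\to0$.*

**Keywords:** proximal split feasibility problem, unbounded operator, self-adaptive step size, Halpern iteration, counterexample.

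**MSC2010:** 47J25, 47H09, 65J10, 26E10.

## 1. Introduction

Consider real Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$, proper lower semicontinuous convex functions $\varphi$ on $\mathcal H_1$ and $\psi$ on $\mathcal H_2$, and a closed, densely defined linear operator $A\colon D(A)\subset\mathcal H_1\to\mathcal H_2$. Write $\operatorname{prox}_\psi(y)$ for the minimizer of $\psi+\frac12\|\cdot-y\|^2$. The usual index $\lambda$ is absorbed into the functions.

The proximal split feasibility problem asks for a point of
$$\Gamma=\{x\in D(A): x\in\arg\min\varphi,\ Ax\in\arg\min\psi\}.$$
All problems below are consistent, meaning that $\Gamma\neq\emptyset$. Indicator functions of closed convex sets $\mathcal C$ and $Q$ give the split feasibility problem of Censor and Elfving [3]. Put
$$w(x)=(I-\operatorname{prox}_\psi)Ax,\qquad w'(x)=(I-\operatorname{prox}_\varphi)x,$$
$$f=\tfrac12\|w\|^2+\tfrac12\|w'\|^2,\qquad \theta=A^*w+w'.$$

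López *et al.* [8] used a step size of Polyak's type [12] to solve the split feasibility problem without knowing $\|A\|$. Moudafi and Thakur [10] and Shehu and Iyiola [13] treated the proximal problem. Yao, Postolache, Qin and Yao [14] then gave the following method, which has an anchor $u$ as in Halpern's iteration [4].

**Algorithm 1.1**

1. Choose $u,x_1\in\mathcal H_1$.
2. For $n\ge1$, set
$$x_{n+1}=(1-\beta_n)\big(\alpha_nu+(1-\alpha_n)x_n\big)+\beta_n\Big[x_n-\rho_n\frac{f(x_n)}{\|\theta(x_n)\|^2}\theta(x_n)\Big].$$

The parameters are always assumed *admissible*:

(i) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(ii) $0<\inf\beta_n\le\sup\beta_n<1$;

(iii) $0<\inf\rho_n\le\sup\rho_n<4$.

**Theorem 1.1** ([14, Theorem 3.1]). *If $A$ is bounded and $\theta(x_n)\neq0$ for all $n$, then $x_n\to\operatorname{proj}_\Gamma(u)$ strongly.*

**Remark 1.1.** In [14] the algorithm stops when $\theta(x_n)=0$. Here we take the last term in the bracket to be zero and continue. This never happens in our counterexamples, so they are valid under both conventions.

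Since $\|A\|$ does not occur in Algorithm 1.1, the method can be run with an unbounded operator, such as a derivative, if the data are smooth. Earlier results for unbounded operators concern linear equations. Lee and Nashed [7] proved convergence of steepest descent after passing to the graph norm, which changes the algorithm. Caruso and Michelangeli [1], [2, Theorem 3.1] proved that the unmodified conjugate gradient method, started at $0$, solves a consistent equation $Hx=g$ with $H=H^*\ge0$ whenever $g$ is quasi-analytic, that is, $\sum_k\|H^kg\|^{-1/k}=\infty$. One might therefore expect Theorem 1.1 to hold for sufficiently smooth data.

The purpose of this paper is to show that it does not, and to find what survives. Theorem 3.1 shows that no Denjoy–Carleman class with unbounded quotients is small enough, whatever the admissible parameters. Theorem 3.2 assumes a linear error bound and a doubling condition on the class. It gives a sufficient condition on $\{\alpha_n\}$ for convergence, which is also necessary when $\alpha_{n+1}=O(\alpha_n)$.

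## 2. Preliminaries

For integers $k\ge0$, define
$$\|x\|_k=\|(I+A^*A)^{k/2}x\|\ \text{ on }\mathcal H_1,\qquad \|y\|_k=\|(I+AA^*)^{k/2}y\|\ \text{ on }\mathcal H_2,$$
with the value $+\infty$ outside the domains. By the spectral theorem, $\|v\|_k$ is nondecreasing and logarithmically convex in $k$. For smooth vectors, meaning those with all these norms finite, the polar decomposition gives
$$\|Ax\|_k\le\|x\|_{k+1},\qquad\|A^*y\|_k\le\|y\|_{k+1},\qquad\langle A^*y,x\rangle_k=\langle y,Ax\rangle_k .$$

Throughout, $1\le\mu_1\le\mu_2\le\cdots$ and $\mu_k\to\infty$. Put $M_0=1$ and $M_k=\mu_1\cdots\mu_k$. The choice $\mu_k=k^\nu$ gives the Gevrey class of order $\nu$.

**Definition 2.1.** A problem, together with $u$ and $x_1$, is *of class $M$* if there is $D\ge1$ such that, for all $k$, all $v$ and both $P\in\{\operatorname{prox}_\varphi,\operatorname{prox}_\psi\}$,
$$\|u\|_k,\ \|x_1\|_k\le D^{k+1}M_k,\qquad \|Pv\|_k\le\|v\|_k+D^{k+1}M_k(1+\|v\|).\tag{1}$$

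All iterates are then smooth, so the algorithm is well defined. A problem with bounded $A$ belongs to every class. For unbounded $A$, the inequality for $P$ holds, for example, for soft thresholding in a singular basis of $A$. It also holds for projections onto balls and polyhedra whose centres and normals obey the bound imposed on $u$.

A problem has an *error bound* if for each $R$ there is $C_R$ such that $\operatorname{dist}(x,\Gamma)^2\le C_Rf(x)$ for all $x\in D(A)$ with $\|x\|\le R$.

The class is *doubling* if $\mu_{2k}\le2^\vartheta\mu_k$ for some $\vartheta\ge1$ and all $k$. This implies
$$\mu_j\le2^\vartheta\max\{1,j/i\}^\vartheta\mu_i\qquad(i,j\ge1).\tag{2}$$
For $m\ge p\ge1$, set
$$p^*=\lceil p\log(e\mu_p)\rceil,\qquad S(p,m)=\sum_{n=p}^m\mu_{\max\{n,p^*\}}^{-2}.$$

Write $f_n,\theta_n,w_n,w_n'$ for the values at $x_n$. With $a_n=(1-\beta_n)\alpha_n$ and $r_n=\beta_n\rho_n/(1-a_n)$, the algorithm becomes
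$$x_{n+1}=a_nu+(1-a_n)(x_n-t_n\theta_n),\qquad t_n=r_nf_n/\|\theta_n\|^2,\tag{3}$$
where $t_n=0$ if $\theta_n=0$. Here $\bar a=\sup a_n<1$. Since $1-a_n>\beta_n$, we also have $0<\inf r_n\le\sup r_n<4$.

We need three lemmas. The first collects standard estimates, essentially those of [14].

**Lemma 2.1.** *There is $c_0>0$ such that, for every $z\in\overline\Gamma$,*
$$\|x_{n+1}-z\|\le a_n\|u-z\|+(1-a_n)\|x_n-z\|,\tag{4}$$
$$\|x_{n+1}-z\|^2\le(1-a_n)\|x_n-z\|^2-c_0t_nf_n+2a_n\langle u-z,x_{n+1}-z\rangle .\tag{5}$$
*The sequence $\{x_n\}$ is bounded, $\theta_n=0$ only if $f_n=0$, and $\|t_n\theta_n\|\le2\operatorname{dist}(x_n,\Gamma)$. Under an error bound, $\{t_n\}$ is bounded.*

*Proof.* Firm nonexpansiveness gives $\langle\theta_n,x_n-z\rangle\ge2f_n$ for $z\in\Gamma$, hence for $z\in\overline\Gamma$. Therefore
$$\|x_n-t_n\theta_n-z\|^2\le\|x_n-z\|^2-(4-r_n)t_nf_n .$$
This yields (4) and boundedness. Combined with $\|v+v'\|^2\le\|v\|^2+2\langle v',v+v'\rangle$, it yields (5). The remaining assertions follow from $2f_n\le\|\theta_n\|\operatorname{dist}(x_n,\Gamma)$. □

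The second lemma bounds the steps from below. Its proof ends with the logarithmic integral familiar from Denjoy–Carleman theory [6].

**Lemma 2.2.** *Let the problem be of a doubling class $M$, and let $\{t_n\}$ be bounded. For each $\varepsilon>0$ there is $c>0$ such that*
$$\sum_{n=p}^mt_n\ge c\,S(p,m)\qquad\text{whenever } f_n\ge\varepsilon\text{ for all }p\le n\le m .$$

*Proof.* The positive constants $c,C$ below do not depend on any index. Put $\widehat M_k=D^kM_k$, and note that $\widehat M_{k+1}\le\widehat M_{k+2}^{(k+1)/(k+2)}$. Logarithmic convexity and the boundedness of $\{x_n\}$ give
$$(1+\|x_n\|_1)\|x_n\|_{k+1}\le C\|x_n\|_{k+2},\qquad(1+\|x_n\|_1)\widehat M_{k+1}\le C(\|x_n\|_{k+2}+\widehat M_{k+2}).$$
Hence, by (1),
$$\|\theta_n\|_k\le\|w_n\|_{k+1}+\|w_n'\|_k\le C(\|x_n\|_{k+2}+\widehat M_{k+2}).\tag{6}$$
Also by (1), $\langle v-Pv,v\rangle_k\ge-D\widehat M_k(1+\|v\|)\|v\|_k$. Taking $v=Ax_n$ and $v=x_n$, we get
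$$\langle\theta_n,x_n\rangle_k\ge-C\widehat M_k\|x_n\|_{k+2}.$$
Expand $\|x_n-t_n\theta_n\|_k^2$, and use (3) and the boundedness of $\{t_n\}$. The result is
$$\|x_{n+1}\|_k^2\le\|x_n\|_k^2+Ct_n^2\|x_n\|_{k+2}^2+C\widehat M_{k+2}^2 .$$

Fix $j\ge1$ and put $\varrho=D\mu_{4j}$, so that $\widehat M_k\le\varrho^k$ for $k\le4j$. Induction on $n$ gives
$$\|x_n\|_k^2\le Cn\varrho^{2k+4}\prod_{i<n}(1+Ct_i^2\varrho^4)\qquad(k+2n\le4j+2).$$
Let $\Phi_{n,j}=\sum_{i<n}\log(1+t_i^2\mu_j^4)$. Since $\varrho\le C\mu_j$, it follows from (6) that
$$\|w_n\|_j\le C\sqrt j\,\varrho^{j+3}e^{C\Phi_{n,j}}\qquad(n\le j).$$
Now $\|A^*w_n\|\le\|w_n\|^{1-1/j}\|w_n\|_j^{1/j}$, and $\varrho^{1/j}$ is bounded by (2). If $f_n\ge\varepsilon$, we obtain $\|\theta_n\|^2\le Cf_n\mu_j^2e^{C\Phi_{n,j}/j}$. Thus
$$t_n\ge c\mu_j^{-2}e^{-C\Phi_{n,j}/j}\qquad(n\le j,\ f_n\ge\varepsilon).\tag{7}$$

For $y\ge\mu_{p^*}^2$, define
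$$\Psi(y)=\sum_{i=p}^m\log(1+t_i^2y^2),\qquad\mathcal N(y)=\#\{n\in[p,m]:\mu_n^2\le y\}.$$
Let $j$ be the largest index with $\mu_j^2\le y$. Then $j\ge p^*$ and $\mathcal N(y)\le j$. By (2) and the definition of $p^*$, we have $p\log(e\mu_j)\le Cj$. As $\{t_n\}$ is bounded, this gives $\Phi_{n,j}\le Cj+\Psi(y)$ for $n\le m$.

If $\Psi(y)\le j$, then (7) gives $t_n\ge c/y$ for each $n$ counted by $\mathcal N(y)$, so $\Psi(y)\ge c\mathcal N(y)$. If $\Psi(y)>j$, the same inequality is immediate. Finally, $\int_0^\infty\log(1+t^2y^2)y^{-2}dy=\pi t$, and so
$$\pi\sum_{n=p}^mt_n\ge c\int_{\mu_{p^*}^2}^\infty\frac{\mathcal N(y)}{y^2}\,dy=c\,S(p,m).\qquad\square$$

The third lemma concerns the minimization of the Dirichlet energy:
$$\mathcal H_1=\mathcal H_2=L^2(0,\pi),\quad A=\tfrac{d}{ds}\text{ on }H_0^1(0,\pi),\quad\varphi=0,\quad\psi=\tfrac12\|\cdot\|^2,\quad u=\sqrt{2/\pi}\,\sin s.\tag{8}$$
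Here $\Gamma=\{0\}$ and $f(x)=\|Ax\|^2/8\ge\|x\|^2/8$, so there is an error bound. The proximity operators are $I$ and $I/2$. The operator $H=A^*A$ has eigenvalues $1,4,9,\dots$, and (3) becomes
$$x_{n+1}=a_nu+(1-a_n)(I-s_nH)x_n,\qquad s_n=\gamma_n\frac{\langle Hx_n,x_n\rangle}{\|Hx_n\|^2},\tag{9}$$
where $\gamma_n=r_n/4\in[\gamma_-,\gamma_+]\subset(0,1)$.

He *et al.* [5] choose the initial point so that Polyak's step is constant on a planar quadratic. We prescribe the step, up to a bounded factor, on infinitely many scales. The scalar recursion (10) below comes from Polyak's step with an underestimated optimal value, whose inverse branches also appear in [11].

**Lemma 2.3.** *Assume $\sup\alpha_{n+1}/\alpha_n<\infty$. There are constants $q,T,V$ with the following property. Let $1=\Lambda_0<\Lambda_1<\cdots$ be eigenvalues of $H$ with $\Lambda_{j+1}\ge q\Lambda_j$ and unit eigenvectors $e_0=u,e_1,\dots$. Partition the positive integers into consecutive nonempty finite intervals $J_1,J_2,\dots$. Put $n_j=\min J_j$, and $j(n)=j$ for $n\in J_j$. Then there is $x_1=u+\sum_{j\ge1}\xi_je_j$ for which (9) is well defined and*
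$$0<s_n\le\frac{T}{\Lambda_{j(n)}},\qquad|\xi_j|\le V\prod_{n<n_j}\Big(\frac{\Lambda_{j(n)}}{\Lambda_j}\Big)^{1/2},\qquad\langle x_n,u\rangle>0.$$

*Proof.* Put $b=2+\sup a_{n+1}/a_n$ and $\chi_-=(1-\bar a)/b$. Let $\mathcal K$ be the set of sequences $(\varepsilon_n,\chi_n)$ in $[0,\gamma_-/2]\times[\chi_-,2]$. It is convex and compact in the product topology.

Given a point of $\mathcal K$, define $v_n>0$ backwards in each $J_j$ as the unique positive solution of
$$\frac{\gamma_n-\varepsilon_n}{v_n}-(1-\gamma_n)v_n=\frac{\hat v_{n+1}}{\chi_n}.\tag{10}$$
Here $\hat v_{n+1}=v_{n+1}$ if $n+1\in J_j$, and $\hat v_{n+1}=0$ otherwise. The right side is nonnegative, so $v_n\le V:=(\gamma_+/(1-\gamma_+))^{1/2}$. Then (10) gives $v_n\ge v_-:=\gamma_-/(2V(1+1/\chi_-))$. Hence
$$\tau_n:=\gamma_n+\frac{\gamma_n-\varepsilon_n}{v_n^2}=1+\frac{\hat v_{n+1}}{\chi_nv_n}\in[1,T],\qquad T:=1+v_-^{-2}.\tag{11}$$

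Set $s_n=\tau_n/\Lambda_{j(n)}$, which is at most $1/2$ if $q\ge2T$. Define
$$y_1=1,\qquad y_{n+1}=a_n+(1-a_n)(1-s_n)y_n .$$
Then $a_n\le y_{n+1}\le1$ and $(1-a_n)/2\le y_{n+1}/y_n\le b$.

For each $j\ge1$, let $\{Y_{n,j}\}_n$ solve
$$Y_{n+1,j}=(1-a_n)(1-s_n\Lambda_j)Y_{n,j},\qquad Y_{n_j,j}=v_{n_j}y_{n_j}.$$
For $n<n_j$ and $q$ large, the multiplier has modulus at least
$$\frac{(1-\bar a)\Lambda_j}{2\Lambda_{j(n)}}\ge\max\Big\{b,\Big(\frac{\Lambda_j}{\Lambda_{j(n)}}\Big)^{1/2}\Big\}.\tag{12}$$
Since $y_{n_j}\le b^{n_j-n}y_n$, we get $|Y_{n,j}|\le Cy_n\Lambda_{j(n)}/\Lambda_j$ for $j>j(n)$, where $C=2bV/(1-\bar a)$. Now put
$$\chi_n'=\frac{(1-a_n)y_n}{y_{n+1}},\qquad\varepsilon_n'=s_n+y_n^{-2}\sum_{j>j(n)}(s_n\Lambda_j-\gamma_n)Y_{n,j}^2 .$$
Then $\chi_n'\in[\chi_-,2]$, and $0\le\varepsilon_n'\le T(1+2C^2)/q\le\gamma_-/2$ for large $q$. Each series converges uniformly on $\mathcal K$, and each term depends continuously on finitely many coordinates. We have thus defined a continuous self-map of $\mathcal K$. By the Schauder–Tychonoff theorem it has a fixed point.

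At the fixed point, (11) and $\chi_n'=\chi_n$ give inductively $|Y_{n,j}|=v_ny_n$ for $n\in J_j$, and $Y_{n,j}=0$ for $n>\max J_j$. The vectors
$$x_n=y_nu+\sum_{j\ge1}\Lambda_j^{-1/2}Y_{n,j}e_j$$
lie in $D(H)$ and satisfy the first equation of (9). They also satisfy the second, because
$$s_n\|Hx_n\|^2-\gamma_n\langle Hx_n,x_n\rangle=y_n^2\big[\varepsilon_n'-\gamma_n+(\tau_n-\gamma_n)v_n^2\big]=y_n^2(\varepsilon_n'-\varepsilon_n)=0.$$
The bound on $\xi_j=\Lambda_j^{-1/2}Y_{1,j}$ follows from (12). □

## 3. Main results

We first show that smoothness alone never suffices. In the next theorem, $\mu_k$ may tend to infinity arbitrarily slowly.

**Theorem 3.1.** *Let the parameters satisfy (i)–(iii), and let $\mu_k\to\infty$. There is a consistent split feasibility problem of class $M$, with $\mathcal C=\mathcal H_1$ and $Q$ compact, such that $\theta(x_n)\ne0$ for all $n$ and*
$$\operatorname{dist}(u,\Gamma)\ge1,\qquad\liminf_{n\to\infty}\|x_n-u\|=0.$$
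*In particular, $\{x_n\}$ does not converge weakly to a solution.*

*Proof.* We steer the orbit of a finite problem exactly into its solution set. A further constraint of tiny weight then produces a huge value of $t_n$. This excites high frequencies, which keep the following steps short while the anchor pulls the orbit back to $u$.

Let $\mathcal H_1=\mathbb R^2\oplus\ell^2$, write $x=(\bar x,x^1,x^2,\dots)$, and take $u=0$. A *model* is a split feasibility problem with
$$2f(x)=\sum_i\sigma_i^2\operatorname{dist}(\bar x,\Pi_i)^2+\sum_j\omega_j^2(|x^j|-\eta_j)_+^2,\qquad\theta=\nabla f.$$
Both sums are finite, the $\Pi_i$ are closed half-planes, $\sigma_i,\omega_j>0$ and $\eta_j\ge0$. The vector $w$ has one entry for each constraint and is padded with zeros. The initial point is supported on the listed coordinates $x^j$, and $\|x_1\|<1$.

We require $\operatorname{dist}(0,\Pi_1)=1$, and that $\bigcap_i\Pi_i$ have an interior point of norm less than $2$. Such a point is called a *centre*. By (4), $\|x_n-o\|\le3$ for every centre $o$, so $\|x_n\|\le5$. A model is *strict* if all $\eta_j>0$. It is *$N$-regular* if $f_n>0$ for $n\le N$.

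An extension of a model appends half-planes, and coordinates with their initial values. Call it *$(N,\varepsilon)$-small* if:

- it changes $x_n,w_n,\theta_n$ by less than $\varepsilon$ for $n\le N$;
- the new numbers $\sigma_i^2$ and $\omega_j^2\eta_j^2$ sum to less than $\varepsilon$;
- the change in $x_1$ has $\|\cdot\|_k\le\varepsilon M_k$ for all $k$.

The iteration depends continuously on the data where $f>0$. Hence appending a half-plane of sufficiently small weight to an $N$-regular model is $(N,\varepsilon)$-small and preserves $N$-regularity.

**Step 1.** *For every $\varepsilon>0$, a strict $N$-regular model has a strict, $N$-regular, $(N,\varepsilon)$-small extension whose orbit meets its solution set.*

Take a centre $o$ and put $U=\|o\|\in(1,2)$. Use orthonormal planar coordinates $(v,y)$ with origin $o$ in which $u=(U,0)$. Append the half-plane $\{v\le0\}$ with a small weight $\sigma$. If the orbit now meets the solution set, we are done. Otherwise $x_n\to o$ by Theorem 1.1. The old constraints hold near $o$, so $v_n>0$ for large $n$.

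Put $g_n=\beta_n\rho_n/2<2$, and choose $g\in(0,1)$ with $g\le\inf g_n$. Let $\kappa=g^2/8000$. Choose $\zeta\in(0,\kappa/2]$ so small that the ball $\mathcal B$ of radius $30\zeta/g$ about $o$ lies in $\{\|x\|<2\}$ and all old constraints hold on it. Define
$$\delta=y-\kappa v+\zeta,\qquad\mathcal R=\Big\{x:\ 0<v\le\zeta,\ \ -\frac{\zeta(U-v)}{2U}\le y\le\frac\zeta2,\ \ \|x-\bar x\|\le\frac\zeta2\Big\}.$$
On $\mathcal R$ we have $\zeta/4\le\delta\le2\zeta$.

Let $\varepsilon_0>0$ be sufficiently small in terms of $g$ and $\zeta$. Choose $N_1>N$ such that $a_n\le\varepsilon_0$ and $x_n\in\operatorname{int}\mathcal R$ for $n\ge N_1$. Append the half-plane $\{\delta\le0\}$, weighted so that
$$2f=\sigma^2(v_+^2+s\delta_+^2)\quad\text{on }\mathcal B.$$
The point $(v,y)=(-\zeta,-2\zeta)$ is a centre of the new model. Choose $s_0\in(0,\varepsilon_0]$ so that, for all $s\le s_0$, the whole extension is $(N,\varepsilon)$-small and $N_1$-regular, and $x_{N_1}\in\mathcal R$.

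On $\mathcal B$ the iteration reads $x_{n+1}=(1-a_n)x_n-\Delta$, where
$$\Delta=g_n\frac{v_+^2+s\delta_+^2}{\|G\|^2}\,G,\qquad G=(v_+-\kappa s\delta_+,\ s\delta_+).$$
Suppose that $n\ge N_1$, $x_n\in\mathcal R$ and $v=v_n\ge s\zeta$. Then $v/2\le G_v\le v$ and $0\le G_y\le2s\zeta\le2v$. Consequently,
$$\Delta_v\ge\frac g{10}\Big(v+\frac{s\zeta^2}{16v}\Big),\qquad0\le\Delta_y\le\frac{4s\zeta}{v}\Delta_v,\qquad v_{n+1}\le v+2\varepsilon_0-\Delta_v.\tag{13}$$
If $v\le16s$, then $v_{n+1}\le18\varepsilon_0-g\zeta^2/2560<0$. If $v>16s$, then $\Delta_y\le\zeta\Delta_v/(2U)$, so both bounds on $y$ in $\mathcal R$ persist. Moreover $v_{n+1}\le(1-g/10)\zeta+2\varepsilon_0\le\zeta$, and $\|x-\bar x\|$ does not increase. We have shown that, for $n\ge N_1$,
$$x_n\in\mathcal R,\quad v_n\ge s\zeta,\quad v_{n+1}>0\quad\Longrightarrow\quad x_{n+1}\in\mathcal R.\tag{14}$$

For $s=s_0$ there is $N_2\ge N_1$ with $v_{N_2}\le s_0\zeta$. Otherwise the orbit would stay in $\mathcal R$, where $\delta\ge\zeta/4$, contrary to Theorem 1.1.

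Each $x_n$ is continuous in $s\in[0,s_0]$. At $s=0$ this holds because all $f_n$ are positive. For $s>0$ the solution set does not depend on $s$, and the bound $\|t_n\theta_n\|\le2\operatorname{dist}(x_n,\Gamma)$ gives continuity at its points. The function $\min_{N_1\le n\le N_2}v_n-s\zeta$ is positive at $0$ and nonpositive at $s_0$. Fix a zero $s>0$ of this function, and an index $m$ attaining the minimum.

By (14), $x_m\in\mathcal R$, and $v_m=s\zeta$. At this step, (13) gives $\Delta_v\ge g\zeta/160$, while $\|\Delta\|\le2(2v_m+\delta_m)\le5\zeta$. Hence
$$v_{m+1}\le-g\zeta/200,\qquad\|x_{m+1}-o\|\le7\zeta,\qquad\delta_{m+1}\le10\zeta .$$

Follow the steps $n=m+1+i$, $i\ge0$, for as long as $x_n\in\mathcal B$ and $v_n<0<\delta_n$. At these steps $\Delta=g_n\delta_n(-\kappa,1)/(1+\kappa^2)$. Since $\delta(u)=\zeta-\kappa U\le-\kappa/2$, we have
$$\delta_{n+1}\le(1-g)\delta_n-\kappa a_n/2 .$$
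Thus $\delta_n\le10\zeta(1-g)^i$, and $a_n\le10(1-g)^i$ unless $\delta_{n+1}\le0$. For small $\varepsilon_0$, the sum of the $a_n$ over these steps is therefore at most
$$\varepsilon_0+\sum_{i\ge0}\min\{\varepsilon_0,10(1-g)^i\}\le g\zeta/1000 .$$
Since $\sum a_n=\infty$, there are only finitely many such steps.

During these steps, the anchor moves the point by at most $g\zeta/500$ in total. The vectors $\Delta$ have total length at most $20\zeta/g$, and they raise $v$ by at most $20\kappa\zeta/g=g\zeta/400$. So the orbit stays in $\mathcal B\cap\{v<0\}$. The steps must therefore end at a point with $\delta\le0$, which is a solution.

**Step 2.** *Suppose that the orbit of a strict model first meets its solution set at time $p>N$. For every $\varepsilon\in(0,1)$ there are $N'>p$ and a strict, $N'$-regular, $(N,\varepsilon)$-small extension with $\|x_{N'}\|<\varepsilon$.*

Denote the given orbit and steps by $x_n^\circ$ and $t_n^\circ$. Take a centre $o\ne\bar x_p^\circ$, and a half-plane $\Pi$ with $o\in\operatorname{int}\Pi$ and $d=\operatorname{dist}(\bar x_p^\circ,\Pi)>0$. We choose a large integer $K$, then a large $L$, then a small $s>0$. The constants $b,c,C$ may depend on $K$, but not on $L$ or $s$.

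Append $\Pi$ with weight $\sqrt s$. Also append $K$ coordinates, indexed here by $j=1,\dots,K$, with
$$\omega_j^2=L^j,\qquad\eta_j=0,\qquad x_1^j=sL^{-j}\prod_{n<p}\big[(1-a_n)(1-t_n^\circ L^j)\big]^{-1}.$$
The factors are nonzero for large $L$, because $t_n^\circ>0$ for $n<p$.

Fix $L$ and let $s\to0$. The functions $f$ and $\theta$ are locally Lipschitz, and $\theta(x_n^\circ)\neq0$ for $n<p$. Induction up to time $p$ shows that the new coordinates are $O(s)$ and contribute $O(s^2)$ to $f$ and $\|\theta\|^2$. It also shows that $t_n\to t_n^\circ$ for $n<p$, and that the other coordinates change by at most $Cs+O(s^2)$. Only the $O$-terms depend on $L$.

Since $\mu_k\to\infty$, we have $\sup_k(1+L^K)^{k/2}/M_k<\infty$. The extension is therefore $(N,\varepsilon)$-small for small $s$.

At time $p$, each new component of $\theta_p$ equals $s(1+o(1))$. Because $x_p^\circ$ satisfies all old constraints, $\|\theta_p\|\le Cs$. On the other hand, $2f_p\ge sd^2(1+o(1))$. Hence $t_p\ge c/s$, and for small $s$
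$$|x_{p+1}^j|\ge b>0\qquad(1\le j\le K).$$

Put $b_i=b\,((1-\bar a)/2)^{i-1}$. For $1\le i\le K$, write $n=p+i$ and $J=K+1-i$. We claim that
$$|x_n^j|\ge b_i\ \text{ for }j\le J,\qquad t_n\le4L^{-J}.$$
Assume the first assertion, which holds for $i=1$. Then $E=\sum_{j\ge J}L^j(x_n^j)^2\ge L^Jb_K^2$. For large $L$,
$$2f_n\le C+25L^{J-1}+E\le2E,\qquad\|\theta_n\|^2\ge L^JE.$$
This proves the second assertion. It follows that $1-t_nL^j\ge1/2$ for $j<J$, which gives the first assertion for $i+1$.

Let $N'=p+K+1$ and $\pi_K=\prod_{n=p+1}^{p+K}(1-a_n)$. The claim gives $\|\bar x_{N'}\|\le5\pi_K+C/L$, and (4) gives $\|x_{N'}-o\|\le\|o\|+3\pi_K$. Therefore
$$\|x_{N'}\|^2=\|x_{N'}-o\|^2-\|o\|^2+2\langle\bar x_{N'},o\rangle\le41\pi_K+C/L<\varepsilon^2$$
for large $K$ and $L$. The preceding estimates show that $f_n>0$ for $n<N'$. Also $f_{N'}>0$, since $\bar x_{N'}\notin\Pi_1$. By continuity, all the conclusions persist when the new $\eta_j$ are made positive and small enough.

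**Step 3.** Start from the model with the single half-plane $\Pi_1$, $x_1=0$ and $N=1$. Apply Steps 1 and 2 repeatedly, replacing $N$ by $N'$ each time. At each stage, take $\varepsilon$ less than half of its previous value and less than $\frac18\min_{n\le N}\|w_n\|$. For each $n$, the vectors $x_n,w_n,\theta_n$ then converge as the stages proceed. The limit of $w_n$ is nonzero, and the limit orbit satisfies $\liminf\|x_n\|=0$.

Write $\Pi_i=\{\langle\mathbf n_i,\cdot\rangle\le h_i\}$ with $\|\mathbf n_i\|=1$. In $\mathcal H_2=\ell^2\oplus\ell^2$, put
$$Ax=\big((\sigma_i\langle\mathbf n_i,\bar x\rangle)_i,\ (\omega_jx^j)_j\big),\qquad Q=\prod_i\big[-5\sigma_i,\ \sigma_i\min\{h_i,5\}\big]\times\prod_j[-\omega_j\eta_j,\ \omega_j\eta_j].$$
The operator $A$, on its maximal domain, is closed and densely defined, and $Q$ is compact. The truncations at $\pm5\sigma_i$ have no effect when $\|x\|\le5$. A cluster point of the centres lies in $\Gamma$, and $\operatorname{dist}(0,\Gamma)\ge1$.

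Passing to the limit coordinatewise gives $x_n\in D(A)$ and $w_n=(I-\operatorname{proj}_Q)Ax_n$. Since $A^*$ is closed, $\theta_n=A^*w_n$. The inequality $\langle\theta_n,x_n-z\rangle\ge\|w_n\|^2$ for $z\in\Gamma$ shows that $\theta_n\ne0$. Hence (3) passes to the limit.

It remains to check (1). The bound on $x_1$ follows from the smallness of the extensions. On the first summand of $\mathcal H_2$, both $AA^*$ and $Q$ are bounded. On the second, $AA^*$ is diagonal and $\operatorname{proj}_Q$ does not increase the modulus of any coordinate. Thus $\|\operatorname{proj}_Qy\|_k\le\|y\|_k+C^{k+1}$, and the problem is of class $M$. □

An error bound excludes the huge values of $t_n$ used in Step 2. Convergence then depends on a balance between smoothness and anchoring.

**Theorem 3.2.** *Let the parameters satisfy (i)–(iii), and let $M$ be a doubling class. Consider the condition*
$$\text{(iv)}\qquad\lim_{p\to\infty}\ \sup_{m\ge p}\ \frac{\alpha_p+\dots+\alpha_m}{1+S(p,m)}=0 .$$

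*(a) If (iv) holds, then $x_n\to\operatorname{proj}_{\overline\Gamma}(u)$ strongly for every problem of class $M$ with an error bound.*

*(b) If (iv) fails and $\sup\alpha_{n+1}/\alpha_n<\infty$, then there is $x_1$ such that problem (8) is of class $M$ and $\{x_n\}$ does not converge weakly to its solution $0$.*

The closure appears in (a) because $\Gamma$ need not be closed when $A$ is unbounded.

*Proof.* (a) Put $z=\operatorname{proj}_{\overline\Gamma}(u)$ and $d_n=\|x_n-z\|^2$. Suppose that $d=\limsup d_n>0$. In the spirit of [9, 14], we select indices at which $d_n$ hardly decreases. There is a sequence of indices $m\to\infty$ with
$$d_{m+1}\to d,\qquad d_{m+1}\ge d_m-a_md/2 .$$
Otherwise there would be $\delta>0$ and $n_0$ such that, for $n\ge n_0$, the inequality $d_{n+1}\ge d-\delta$ implies $d_n>d_{n+1}+a_nd/2$. Backward induction from arbitrarily large indices would then give $d_{n_0}=\infty$. Along the selected sequence, (5) yields
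$$\liminf\langle u-z,x_{m+1}-z\rangle\ge d/4.\tag{15}$$

The projection inequality gives $\langle u-z,x-z\rangle\le\|u-z\|\operatorname{dist}(x,\Gamma)$. By the error bound, there is $\varepsilon>0$ such that
$$f_n<\varepsilon\quad\Longrightarrow\quad\langle u-z,x_n-z\rangle\le d/8.\tag{16}$$

Consider any interval $[p,m]$ on which $f_n\ge\varepsilon$, allowing the empty case $m=p-1$. Put $\Sigma=\sum_{n=p-1}^mt_nf_n$. Lemmas 2.1 and 2.2 and condition (iv) give the first inequality below, and summing (5) then gives the second:
$$\sum_{n=p-1}^ma_n\le o(1)(1+\Sigma),\qquad\frac{c_0}2\Sigma\le d_{p-1}-d_{m+1}+o(1).\tag{17}$$
Here $o(1)\to0$ as $p\to\infty$, uniformly in $m$. Since $\sum a_n=\infty$, it follows that $f_n<\varepsilon$ for infinitely many $n$.

For each large selected $m$, let $p-1$ be the last index $n\le m$ with $f_n<\varepsilon$. Then $p\to\infty$. Since $d_{m+1}\to\limsup d_n$, (17) shows that $\Sigma\to0$ and $\sum_{n=p-1}^ma_n\to0$.

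For $v\in D(A)$ and $p\le n\le m$, we have
$$|\langle\theta_n,v\rangle|\le\sqrt{2f_n}\,\|v\|_1\le\sqrt{2/\varepsilon}\,f_n\|v\|_1 .$$
Also $\|t_{p-1}\theta_{p-1}\|^2\le4\Sigma$. Summing the increments in (3), we obtain $\langle x_{m+1}-x_{p-1},v\rangle\to0$. The orbit is bounded and $D(A)$ is dense, so this holds for $v=u-z$ as well. This contradicts (15) and (16).

(b) Take $q,T,V$ from Lemma 2.3, and an integer $B\ge3$ with $B^2\ge q$. Since (iv) fails, there are $\varepsilon>0$ and intervals $[p_i,m_i]$ with $p_1\ge3$, $p_{i+1}>m_i$ and
$$\sum_{n=p_i}^{m_i}a_n\ge\varepsilon\,(1+S(p_i,m_i)).\tag{18}$$
Define $k(n)=1$ for $n<p_1$, and
$$k(n)=\max\{\min\{n,m_i\},\,p_i^*\}\qquad(p_i\le n<p_{i+1}).$$
Let $\omega_n$ be the least of $B,B^2,\dots$ that is at least $\mu_{k(n)}$. Then $\omega_n$ is nondecreasing, tends to infinity, and is at most $B\mu_{k(n)}$. The value $\omega_{p_i-1}$ is determined by the earlier intervals. We may therefore choose each $p_i$ so large that $e\,\omega_{p_i-1}^2\le\mu_{p_i}$.

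Apply Lemma 2.3 with $\Lambda_{j(n)}=\omega_n^2$. For $j\ge2$, the index $n=n_j$ lies in some $[p_i,m_i]$. Each ratio $\omega_{n'}/\omega_n$ with $n'<n$ is at most $1/e$. If $n'<p_i$, it is at most $(e\mu_{p_i})^{-1/2}$. Consequently,
$$|\xi_j|\le V\min\big\{e^{-(n-1)},\ (e\mu_{p_i})^{-(p_i-1)/2}\big\}\le Ve^{-k(n_j)/4}.$$

For $y\ge0$ we have $\prod_{i\ge1}\max\{1,y/i\}\le e^y$. Hence (2) gives, for all $l$ and $k$,
$$\frac{\mu_l^k}{M_k}\le(16\vartheta)^{\vartheta k}\prod_{i\le k}\max\Big\{1,\frac{l}{8\vartheta i}\Big\}^\vartheta\le(16\vartheta)^{\vartheta k}e^{l/8}.$$
It follows that
$$\|\xi_je_j\|_k\le(2B\mu_{k(n_j)})^k|\xi_j|\le VC^kM_ke^{-k(n_j)/8}.$$
The integers $k(n_j)$ are distinct, so these bounds can be summed. Thus $x_1$ satisfies (1), and the problem is of class $M$.

Finally, $y_n=\langle x_n,u\rangle>0$ satisfies
$$y_{n+1}-y_n\ge a_n(1-y_n)-s_ny_n,\qquad\sum_{n=p_i}^{m_i}s_n\le T\,S(p_i,m_i).$$
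If $y_n\to0$, then summing over $[p_i,m_i]$ and using (18) would give
$$o(1)\ge(\varepsilon-o(1))(1+S(p_i,m_i)),$$
which is impossible. □

**Remark 3.1.** For split feasibility problems with bounded $Q$, part (a) holds without an error bound if $t_n$ is replaced by $\min\{t_n,1\}$. Indeed, (4), (5), (7) and Lemma 2.2 remain valid. If $f$ tends to zero along a sequence of iterates, their images under $A$ are bounded. Their weak cluster points then lie in $\Gamma$, because $\mathcal C$, $Q$ and the graph of $A$ are weakly closed. This gives (16). So whenever the class is doubling and (iv) holds, capping the step removes the failure in Theorem 3.1.

For Gevrey classes, Theorem 3.2 takes an explicit form.

**Corollary 3.1.** *Let the parameters satisfy (i)–(iii), with $\{\alpha_n\}$ nonincreasing, and let $\nu>0$. Algorithm 1.1 converges to $\operatorname{proj}_{\overline\Gamma}(u)$ for all problems of Gevrey order $\nu$ with an error bound if and only if one of the following holds:*

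*(a) $\nu<1/2$ and $\alpha_n(n\log n)^{2\nu}\to0$;*

*(b) $\nu=1/2$ and $\sum_{p\le n\le p\log p}\alpha_n\to0$ as $p\to\infty$.*

*Proof.* Here $p^*$ is comparable to $p\log p$.

Let $\nu<1/2$. The stated condition implies (iv) by termwise comparison. Conversely, take $m=2p$ in (iv). The numerator is at least $p\alpha_{2p}$ and the denominator is $O(p(p\log p)^{-2\nu})$, so the stated condition follows.

For $\nu=1/2$, the quantity $1+S(p,m)$ is comparable to $1+\log^+(m/p^*)$. Taking $m=\lfloor p\log p\rfloor$ proves necessity. For sufficiency, cover $[p,m]$ by $[p,p\log p]$ and $O(1+\log^+(m/p^*))$ intervals $[n,2n]$ with $n\ge p$.

For $\nu>1/2$, the sums $S(p,m)$ are bounded, so (iv) contradicts $\sum\alpha_n=\infty$. □

In this setting, the usual choice $\alpha_n=1/(n+1)$ guarantees convergence exactly when $\nu<1/2$. At $\nu=1/2$, the choice $\alpha_n=1/(n(\log\log n)^b)$ for large $n$ guarantees it exactly when $b>1$.
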